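# CALDERA revisited: A short proof that the reverse search finds every child

Claude

*Autonomous unpublished manuscript*

## Abstract

CALDERA tests closed connected subgraphs of a de Bruijn graph for association with a bacterial phenotype. It arranges these subgraphs in a tree, and its main theorem states that a recursive procedure returns exactly the children of any given subgraph. We give a short, self-contained proof of this theorem, for any finite graph and any presence patterns. The empty root is handled by the separate rule indicated in the original paper. The original proof takes a largest generated subgraph, distinguishes two cases, and rearranges an earlier run of the procedure. Ours follows a single branch, always taking the first extension that fits inside the target. We also show that the printed procedure can generate a child several times, and that after a small modification it generates each child exactly once.

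## 1 Introduction

Bacterial genome-wide association studies often test whether the presence of a $k$-mer is associated with a trait. When a causal gene has several versions, its signal is spread over many $k$-mers. Roux de Bézieux et al. [2021] pool this signal over closed connected subgraphs (CCSs) of the de Bruijn graph. Their method, CALDERA, relies on the testability criterion of Tarone [1990] to discard whole families of CCSs. This calls for an enumeration in which subgraphs grow along every branch, which they obtain by reverse search [Avis and Fukuda, 1996]. Each CCS receives a smaller parent, and a procedure `Children` recovers the children from the parent. Their Theorem 1 asserts that this procedure is correct.

To our knowledge, theirs is the only earlier proof of this theorem. It supposes that a child is missed and considers a largest generated subgraph inside it. If the next extension is blocked by the procedure's table of excluded patterns, the proof goes back to the step that created the blocking entry, inserts a new node there, and replays the later steps. The replay creates new tables, and the written argument does not check the steps against them.

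Other enumeration schemes are known for closed sets. Haraguchi and Nagamochi [2020] list CCSs with polynomial delay, using a tree in which subgraphs shrink. Boley et al. [2010] list the closed sets of strongly accessible set systems by branching on one element and forbidding it afterwards; see also Soldano [2021]. Close-by-One and LCM rest on a related principle [Uno et al., 2004, Janostik et al., 2020]. These results concern other procedures and we use none of them. We do borrow their central idea, which is to assign each solution to the first branch compatible with it.

**Contributions.** We prove the theorem for the unmodified procedure by following that first branch (Theorem 1). The table then never blocks the target, so the extremal subgraph, the blocked case and the replay all disappear. Three elementary lemmas support the argument. They have counterparts in the original paper and are each proved here in a few lines. The same argument gives a variant without repetitions (Theorem 2). All comparisons refer to the preprint of November 5, 2021. We have not examined the supplement of the 2022 journal version, or the software.

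**Notation and goal.** Let $\mathcal G=(\mathcal V,E)$ be a finite undirected graph with numbered nodes. Each node $v$ has a *pattern* $\mathcal I(v)\subseteq\{1,\dots,n\}$, the set of samples in which it is present. We identify subgraphs with their node sets, and connected sets are nonempty. For a nonempty $A\subseteq\mathcal V$ and a sample $i$, put

$$\mathcal I(A)=\bigcup_{v\in A}\mathcal I(v),\qquad \mathcal J(A)=\bigcap_{v\in A}\mathcal I(v),\qquad \mathbb V_i=\{v:i\in\mathcal I(v)\}.$$

(The preprint prints intersection signs when defining $\mathcal I(A)$ and closedness, but its description and proofs use unions.) Let $Ne(A)$ be the set of nodes outside $A$ with a neighbor in $A$.

**Definition 1.** *A connected set $X$ is closed if no $v\in Ne(X)$ satisfies $\mathcal I(v)\subseteq\mathcal I(X)$. The family of closed connected sets is $\mathcal C$.*

**Lemma 1.** *If $X\in\mathcal C$, and $Y$ is a connected set that meets $X$ with $\mathcal I(Y)\subseteq\mathcal I(X)$, then $Y\subseteq X$.*

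Starting from a connected set $A$, add neighbors whose pattern lies in $\mathcal I(A)$ until none is left. The result is a CCS that contains $A$ and has pattern $\mathcal I(A)$. By Lemma 1, any two such CCSs contain each other. This unique set is the *closure* $cl(A)$.

Our goal is to show that CALDERA finds all children in the tree recalled next. Proofs are collected in Section S-1.

## 2 Background on the reverse search of CALDERA

### 2.1 Defining the tree over $\mathcal C$

**Definition 2** [Roux de Bézieux et al., 2021]. *Let $X\in\mathcal C$.*

- *If $\mathcal I(X)=\mathcal J(X)$, its parent is $\mathcal P(X)=\emptyset$.*
- *Otherwise let $i_X=\max(\mathcal I(X)\setminus\mathcal J(X))$. Its parent $\mathcal P(X)$ is the connected component of $X\setminus\mathbb V_{i_X}$ that contains the largest node of $X\setminus\mathbb V_{i_X}$.*

We call $X$ a *child* of $\mathcal P(X)$. In the second case, some nodes of $X$ lie in $\mathbb V_{i_X}$ and some do not, so $\emptyset\ne\mathcal P(X)\subsetneq X$. The algorithm recognizes children by the following test, which is Lemma 3 of the original paper.

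**Lemma 2.** *Let $S,Y\in\mathcal C$ with $S\subsetneq Y$. Then $i_Y$ is defined, and $\mathcal P(Y)=S$ if and only if*

- (C1) $i_Y\notin\mathcal I(S)$,
- (C2) $\max(Y\setminus\mathbb V_{i_Y})=\max S$,
- (C3) $(Y\setminus\mathbb V_{i_Y})\cap Ne(S)=\emptyset$.

### 2.2 Searching for children

For a CCS $A$, split $Ne(A)$ into groups $G_1,\dots,G_{m(A)}$ such that all $v\in G_k$ give the same pattern $\mathcal I_k(A)=\mathcal I(A\cup\{v\})$. Let $u_k$ be a node of $G_k$. The order of the groups and the choice of the $u_k$ are arbitrary. Algorithm 1 is the original procedure in our notation. Its arguments are the parent $S$, the current CCS $A$, an index $i$ and a table $\mathcal T$ of patterns.

**Algorithm 1** The children of $S$

```
 1  procedure Children(S, A, i, T)
 2    out ← ∅
 3    for k = 1, …, m(A) do
 4      Y ← cl(A ∪ {u_k})
 5      if (S, Y) satisfies (C1–3) then
 6        if i = NULL then
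 7          out ← out ∪ {Y} ∪ Children(S, Y, i_Y, ∅)
 8        else if i_Y = i and no member of T is contained in I(Y) then
 9          out ← out ∪ {Y} ∪ Children(S, Y, i_Y, T ∪ {I_1(A), …, I_{k−1}(A)})
10    return out
```

The root needs its own rule, since $\emptyset$ has no neighbors and no largest node. We use the one indicated in Section S-1.2 of the preprint.

**Root rule.** The call with $S=\emptyset$ goes through all $v\in\mathcal V$. It keeps $Y=cl(\{v\})$ when $\mathcal I(Y)=\mathcal J(Y)$ and $v=\max Y$.

## 3 Inverting the reduction along the first compatible branch

### 3.1 Finding every child

Every CCS between a parent and one of its children is also a child. This statement merges Lemmas 6 and 7 of the original paper.

**Lemma 3.** *Let $S,Y,X\in\mathcal C$ with $S\subsetneq Y\subseteq X$ and $\mathcal P(X)=S$. Then $i_Y=i_X$ and $\mathcal P(Y)=S$.*

A search that stays inside a child $X$ can therefore be stopped only by the table. The table records only groups that were passed over. If we never pass over a group that fits inside $X$, no entry can block $X$. This is the whole idea behind our proof of the main theorem.

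**Theorem 1** [Roux de Bézieux et al., 2021]. *For every $S\in\mathcal C$, the call* `Children`$(S,S,\mathrm{NULL},\emptyset)$ *terminates and returns $\{X\in\mathcal C:\mathcal P(X)=S\}$. With the root rule, the same holds for $S=\emptyset$.*

### 3.2 Finding every child once

Theorem 1 is an equality of sets. It does not prevent Algorithm 1 from generating a child several times, and Section 4 shows that this happens. Two changes remove the repetitions: the first call also records the groups it passes over, and each candidate is tested against the updated table. The index $i$ can be dropped.

**Algorithm 2** The children of $S$, without repetition

```
 1  procedure ChildrenOnce(S, A, T)
 2    for k = 1, …, m(A) do
 3      Y ← cl(A ∪ {u_k})
 4      T_k ← T ∪ {I_1(A), …, I_{k−1}(A)}
 5      if (S, Y) satisfies (C1–3) and no member of T_k is contained in I(Y) then
 6        print Y
 7        ChildrenOnce(S, Y, T_k)
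```

**Theorem 2.** *For every $S\in\mathcal C$, the call* `ChildrenOnce`$(S,S,\emptyset)$ *terminates, prints each child of $S$ exactly once, and prints nothing else.*

**Corollary 1.** *Apply the root rule, then apply Algorithm 2 to every set obtained, in any order. This lists each element of $\mathcal C$ exactly once, and each strictly contains its parent.*

## 4 Examples

Take a star with center $s$ and leaves $a,b,c$, with groups ordered alphabetically. Let $S=\{s\}$, and let $X$ be the whole star.

**Choice of branch.** Give $s,a,b,c$ the patterns $\emptyset$, $\{1,4\}$, $\{2,4\}$, $\{3,4\}$. The seven sets strictly containing $S$ are all children of $S$. From $\{s,a\}$, adding $c$ puts $\{1,2,4\}$ in the table, and this blocks $X$. The original proof has to repair such a path. Our proof adds $b$ before $c$ and keeps an empty table.

**Repetitions.** With the same patterns, line 7 of Algorithm 1 starts an independent search from each of $\{s,a\}$, $\{s,b\}$ and $\{s,c\}$. Each search reaches $X$, which is thus generated three times.

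Now give the leaves the patterns $\{3\}$, $\{1,3\}$, $\{1,2,3\}$. The search from $\{s,a\}$ alone generates $X$ twice, once through $\{s,a,b\}$ and once as $cl(\{s,a,c\})$. These two examples account for the two changes in Algorithm 2.

## 5 Discussion

The completeness of CALDERA's search rests on two facts: the CCSs between a parent and a child are children, and the table contains only groups that were passed over. The order of the groups plays no role. Corollary 1 supplies a complete and non-redundant enumeration with growing branches, as the pruning step requires. We make no claim about running times, and the statistical part of CALDERA is outside the scope of this paper.

## S-1 Proofs

Sections S-1.1 to S-1.4 form the complete proof of Theorem 1.

### S-1.1 Lemma 1: a closed set absorbs connected sets

If $Y\not\subseteq X$, the connected set $Y$ has an edge from $Y\cap X$ to some $v\notin X$. Then $v\in Ne(X)$ and $\mathcal I(v)\subseteq\mathcal I(Y)\subseteq\mathcal I(X)$, although $X$ is closed. ∎

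### S-1.2 Lemma 2: conditions (C1–3) describe the parent

Lemma 1 gives $\mathcal I(Y)\not\subseteq\mathcal I(S)$, whereas $\mathcal J(Y)\subseteq\mathcal I(S)$. So $i_Y$ is defined. Put $W=Y\setminus\mathbb V_{i_Y}$. Condition (C1) says that $S\subseteq W$. Given this, (C3) says that the connected set $S$ is a whole component of $W$, and (C2) says that it contains $\max W$. Together they are the definition of $\mathcal P(Y)=S$. ∎

### S-1.3 Lemma 3: intermediate sets are children

Put $i=i_X$. Since $S$ is a maximal connected subset of $X\setminus\mathbb V_i$, the larger connected set $Y\subseteq X$ meets $\mathbb V_i$. It also contains $S$, which avoids $\mathbb V_i$. Hence

$$i\in\mathcal I(Y)\setminus\mathcal J(Y)\subseteq\mathcal I(X)\setminus\mathcal J(X).$$

As $i$ is the largest element of the right-hand set, $i_Y=i$. Now $S\subseteq Y\setminus\mathbb V_i\subseteq X\setminus\mathbb V_i$. Since $S$ is a component of the last set and contains its largest node, the same is true for the middle set. Thus $\mathcal P(Y)=S$. ∎

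### S-1.4 Theorem 1: Algorithm 1 returns exactly the children

Let $S\in\mathcal C$. In every call, each candidate $Y$ is a CCS with $S\subseteq A\subsetneq Y$. So the recursion terminates, and by line 5 and Lemma 2 it returns only children of $S$.

Conversely, fix a child $X$ of $S$. Call a table *harmless* if none of its members is contained in $\mathcal I(X)$. Consider any call $(S,A,i,\mathcal T)$ such that

$$A\subsetneq X,\qquad i\in\{\mathrm{NULL},i_X\},\qquad \mathcal T\text{ is harmless}.\tag{$*$}$$

The initial call is one. Being connected, $X$ contains a node of $Ne(A)$, and the group of this node has its pattern inside $\mathcal I(X)$. **Let $k$ be the smallest index with $\mathcal I_k(A)\subseteq\mathcal I(X)$**, and let $Y$ be the candidate of iteration $k$.

1. We have $Y\subseteq X$ by Lemma 1, because $Y\supseteq A$ meets $X$ and $\mathcal I(Y)=\mathcal I_k(A)\subseteq\mathcal I(X)$.
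2. Hence $i_Y=i_X$ and $\mathcal P(Y)=S$ by Lemma 3. By Lemma 2, $Y$ passes line 5.
3. The table $\mathcal T\cup\{\mathcal I_1(A),\dots,\mathcal I_{k-1}(A)\}$ is harmless by the choice of $k$. In particular, none of its members is contained in $\mathcal I(Y)\subseteq\mathcal I(X)$.

So line 7 or line 9 adds $Y$ to the output and makes a call on $Y$ with index $i_X$ and a harmless table. Either $Y=X$, or this call satisfies $(*)$ with a strictly larger current set. As $X$ is finite, we eventually reach $Y=X$. Every call includes the outputs of its recursive calls in its own, so the initial call returns $X$.

Finally, let $S=\emptyset$. The sets kept by the root rule have parent $\emptyset$ by definition. If $\mathcal P(X)=\emptyset$, every node of $X$ has pattern $\mathcal I(X)$. So $X=cl(\{\max X\})$, and the rule keeps $X$, exactly once. ∎

The proof applies unchanged if the containment in line 8 is read as strict.

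### S-1.5 Theorem 2: Algorithm 2 has no repetitions

The argument of S-1.4, with the index $i$ omitted, shows that Algorithm 2 terminates and prints all children of $S$ and nothing else. Indeed, the harmless table of step 3 is $\mathcal T_k$, which is both the table tested and the table passed on.

Suppose that $X$ is printed during iteration $k$ of a call $(S,A,\mathcal T)$, either directly or deeper in the recursion. Current sets and tables only grow down the recursion. So $X$ contains the candidate $Y$ of this iteration, and $X$ passed a table that includes $\mathcal T_k$. Therefore

$$\mathcal I_k(A)\subseteq\mathcal I(X)\qquad\text{and}\qquad\mathcal I_l(A)\not\subseteq\mathcal I(X)\ \text{ for all } l<k.$$

At most one $k$ has this property. If $Y=X$ in that iteration, the recursive call prints only strict supersets of $X$. Otherwise every copy of $X$ comes from that one recursive call. By induction on $|\mathcal V\setminus A|$, each call prints $X$ at most once. ∎

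### S-1.6 Corollary 1: the tree covers $\mathcal C$

Let $X\in\mathcal C$ and $S=\mathcal P(X)$. We saw after Definition 2 that $S\subsetneq X$. We claim that $S$ is closed if it is nonempty. Suppose that $v\in Ne(S)$ has $\mathcal I(v)\subseteq\mathcal I(S)$. Then $v\in X$ because $X$ is closed, and $v\notin\mathbb V_{i_X}$ because $i_X\notin\mathcal I(S)$. This is impossible, since $S$ is a component of $X\setminus\mathbb V_{i_X}$.

So $S$ is the root or a smaller element of $\mathcal C$. By induction on $|X|$, it is expanded exactly once. By Theorem 2 and the last paragraph of the proof of Theorem 1, $X$ is listed once in that expansion and in no other. ∎
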